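# Lipschitz behavior of convex semi-infinite optimization problems under small tilts: a Lipschitz version of Ekeland's principle

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that, for proper lower semicontinuous convex functions on $\mathbb R^n$ which are bounded below, the point provided by Ekeland's variational principle can be chosen to depend in a Lipschitz way on the function. For slope tolerance $\varepsilon$, the Lipschitz constant with respect to the uniform distance is $C_n/\varepsilon$. Here $C_n$ is polynomial in $n$ and cannot be of smaller order than $\sqrt n$. We apply this principle to canonically perturbed convex semi-infinite programs, near any parameter which satisfies the Slater condition and has a nonempty bounded optimal set. We obtain Lipschitz mappings whose values are exact optimal solutions after a parameter-dependent tilt of size at most $\varepsilon$, with the constraints left unchanged. Consequently, near such a parameter, the inverse of the optimal set mapping has an $\varepsilon$-enlargement which is metrically regular with modulus $O(1/\varepsilon)$. This order is sharp. Neither smoothness nor uniqueness of solutions is assumed.

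**Keywords** Convex semi-infinite programming · Ekeland's variational principle · Metric regularity · Lipschitz selection

**Mathematics Subject Classification** 90C34 · 49J53 · 90C31 · 54C65

## 1 Introduction

This paper concerns the Lipschitz behavior that remains in a convex optimization problem when metric regularity fails. Our model is the canonically perturbed program, in Euclidean space $\mathbb R^n$,

$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g_t(x)\le b_t,\ t\in T. \tag{1}$$

Here $T$ is a compact metric space, $f$ and the $g_t$ are finite convex functions, and $t\mapsto g_t(x)$ is continuous for every $x$. Parameters $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ are measured by $\max\{|c|,\|b\|_\infty\}$. We write $\vartheta(c,b)$ for the optimal value, $\mathcal F^*(c,b)$ for the optimal set, and $\mathcal G^*:=(\mathcal F^*)^{-1}$. The *Slater condition* holds at $b$ if some point satisfies all the constraints strictly.

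Cánovas, Hantoute, López and Parra [6] used Ekeland's principle [10] to express the regularity modulus of $\mathcal G^*$ through slopes of a localized version of the residual $d((c,b),\mathcal G^*(\cdot))$. This modulus is finite exactly when $\mathcal F^*$ is locally single-valued and Lipschitz. A sufficient condition of Nürnberger type, which is also necessary for linear problems, appears in [8]. Bounds in terms of the data are given in [7], and an exact formula for convex quadratic programs with finitely many linear constraints in [5]. These moduli can be infinite even for smooth problems with a unique solution (see Example 1).

We ask whether a Lipschitz choice of solutions becomes possible when the residual is allowed to be small instead of zero. Let $B$ be the closed unit ball. An *$\varepsilon$-solution mapping* on a set $U$ of parameters is a mapping $x:U\to\mathbb R^n$ such that

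$$x(c,b)\in\mathcal F^*(c+\varepsilon B,b):=\bigcup_{|p|\le\varepsilon}\mathcal F^*(c+p,b). \tag{2}$$

Its values are feasible and have residual at most $\varepsilon$.

Two lines of earlier work come close to this question. First, Attouch and Wets [1] established the Lipschitz behavior of sets of points with nearly optimal *value*. Those sets are convex, so the Steiner point provides Lipschitz selections (see [16], and [11] for the general convex-valued theory). However, a nearly optimal value does not imply a small residual. The sets in (2) are not convex either: for a linear objective on a disc they are arcs of the circle.

Second, the theorems of Brøndsted and Rockafellar [3] and Ekeland produce exact minimizers of perturbed functions. Parametric variational principles, such as those of Georgiev [12] and Deville and Procházka [9], make such minimizers depend *continuously* on a parameter. A small quadratic regularization gives, in general, only Hölder dependence of order $1/2$.

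Our main result, Theorem 1, gives Lipschitz dependence for proper lower semicontinuous convex functions on $\mathbb R^n$ that are bounded below. Its constant is polynomial in $n$. For (1), it shows that if the optimal values of the tilted problems are finite and $\Lambda$-Lipschitz on $U$, then there are $\varepsilon$-solution mappings on $U$ with Lipschitz constant

$$C_n\Lambda/\varepsilon,\qquad C_n:=(100n)^{93}. \tag{3}$$

The index set and the constraints enter only through $\Lambda$. The factor $\Lambda/\varepsilon$ is sharp, and $C_n$ cannot be replaced by $o(\sqrt n)$. We do not determine the best exponent of $n$, and we do not claim that the tilt $p$ in (2) varies continuously.

The paper is organized as follows. Section 2 collects the tools from convex analysis and geometry. Section 3 constructs a scheme which reaches an exact Ekeland point in a fixed number of rounds. Section 4 proves that this scheme is stable and deduces the variational principle. Section 5 contains the application to (1) and the lower bound.

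## 2 Preliminaries

We use the standard calculus of conjugates and subdifferentials [17]. A *convex body* is a compact convex set with nonempty interior. Its centroid and covariance matrix are those of its uniform distribution. We write $\operatorname{sd}$ for standard deviation.

**Lemma 1** *Let $F:\mathbb R^n\to\mathbb R$ be convex and coercive, and let $Q_a:=\{F\le\min F+a\}$. For $a>0$ and $\delta\ge0$,*

$$\operatorname{vol}Q_{a+\delta}\le(1+\delta/a)^n\operatorname{vol}Q_a,\qquad \operatorname{vol}Q_{a-\delta}\ge(1-n\delta/a)\operatorname{vol}Q_a .$$

*Proof* The homothety of ratio $\lambda\in[0,1]$ centered at a minimizer maps $Q_a$ into $Q_{\lambda a}$. Both estimates follow, the second with Bernoulli's inequality. □

The uniform densities of two convex bodies $Q,Q'$ are at $L^1$ distance

$$2\left(1-\frac{\operatorname{vol}(Q\cap Q')}{\max\{\operatorname{vol}Q,\operatorname{vol}Q'\}}\right). \tag{4}$$

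The next estimates are of a standard kind for log-concave distributions (compare [4,14]). We include a proof.

**Lemma 2** *Let $V$ be a bounded convex function on a convex body $C$, attaining the minimum value $0$. Let $P$ be a random vector in $C$ with density proportional to $\mathrm e^{-V}$. Then*

(i) $\mathbb EV(P)\le n$ *and* $\operatorname{sd}V(P)\le4n$;

(ii) $|\langle p-\mathbb EP,d\rangle|\le2(n+1+V(p))\operatorname{sd}\langle P,d\rangle$ *for all $p\in C$ and $d\in\mathbb R^n$.*

*Proof* For $0<\lambda<1$ put $P_\lambda:=(1-\lambda)p+\lambda P$. Convexity of $V$ and a change of variables give, for measurable $g\ge0$,

$$\mathbb E\big[g(P_\lambda)\,\mathrm e^{(1-\lambda)V(P)}\big]\le\lambda^{-n}\mathrm e^{(1-\lambda)V(p)}\,\mathbb Eg(P).$$

Taking $g=1$ and $V(p)=0$ yields $\mathbb E\,\mathrm e^{(1-\lambda)V(P)}\le\lambda^{-n}$. Jensen's inequality and $\lambda\to1$ give $\mathbb EV(P)\le n$. The choice $\lambda=n/(n+1)$, together with $a^2\le\mathrm e^a$ for $a\ge0$, gives $\mathbb EV(P)^2\le\mathrm e(n+1)^2$. This proves (i).

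For (ii), take $g=\langle\cdot-\mathbb EP,d\rangle^2$ and $1-\lambda=1/(n+1+V(p))$. Then $\lambda^{-n}\mathrm e^{(1-\lambda)V(p)}\le\mathrm e$, and so

$$(1-\lambda)^2\langle p-\mathbb EP,d\rangle^2\le\mathbb Eg(P_\lambda)\le\mathrm e\,\mathbb Eg(P).\qquad\square$$

We also need the following form of Grünbaum's inequality [13].

**Lemma 3** [2, Thm. 3] *Let $K$ be a convex body with centroid $q$ and covariance matrix $\Sigma$. A closed half-space containing a point $p$ contains at least the fraction $1/\mathrm e-|\Sigma^{-1/2}(p-q)|$ of the volume of $K$.*

Let $\mathcal C$ be the set of convex functions $\varphi:\mathbb R^n\to\mathbb R$ such that $\varphi-|\cdot|$ is bounded. Each $\varphi\in\mathcal C$ is coercive and $1$-Lipschitz. Its conjugate $\varphi^*$ is bounded on $B$ and equals $+\infty$ elsewhere. Conjugation is an isometry, for the uniform distances, from $\mathcal C$ onto the bounded lower semicontinuous convex functions on $B$.

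For $\varphi\in\mathcal C$, $y\in\mathbb R^n$ and $p\in B$, put

$$\Gamma_y(p):=\varphi(y)+\varphi^*(p)-\langle p,y\rangle=\sup_x\{\varphi(y)+\langle p,x-y\rangle-\varphi(x)\}.$$

This convex function is nonnegative and vanishes exactly on $\partial\varphi(y)$. Moreover,

$$\Gamma_y(p)\le2|x-y|\quad\text{if }p\in\partial\varphi(x). \tag{5}$$

For $0\le\varepsilon\le1$ we define the *gap*

$$r_\varepsilon(\varphi,y):=\min_{|p|\le\varepsilon}\Gamma_y(p)=\max_x\{\varphi(y)-\varphi(x)-\varepsilon|x-y|\},$$

where the equality is Fenchel duality. The gap is $2$-Lipschitz in $\varphi$ and in $y$. It vanishes if and only if $\partial\varphi(y)$ meets $\varepsilon B$.

Finally, for $s>0$, let $m_s(y)$ be the mean of the distribution on $B$ with density proportional to $\exp(-\Gamma_y/s)$. This is the gradient of the smooth convex function

$$y\mapsto s\log\int_B\exp\frac{\langle p,y\rangle-\varphi^*(p)}{s}\,dp,$$

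a log-Laplace transform of the kind used in [4]. Hence $y+\tau m_s(y)=z$ has a unique solution $y$ for every $\tau>0$ and every $z$. Lemma 2(i) and Jensen's inequality give

$$|m_s(y)|\le1,\qquad\Gamma_y(m_s(y))\le ns. \tag{6}$$

## 3 A finite descent scheme

The scheme acts on pairs $(y,\rho)$, where $\rho$ bounds the gap at $y$. To each pair with $\rho>0$ we attach a convex body $K$ of approximate subgradients. One round consists of three moves:

1. a jump towards the kink of $\varphi$, if there is one, at which the central elements of $K$ meet;
2. a descent which cannot end at that kink unless the gap has already vanished;
3. a smoothed proximal step.

The first two moves force the volume of $K$ to drop, as in the center of gravity method (see [2]). The third prevents the Lipschitz constants of successive rounds from multiplying.

We fix the constants

$$N:=10^4n^2,\quad\kappa:=\frac1{8N},\quad\alpha:=N^{-4},\quad\beta:=N^{-6},\quad\theta:=N^{-9},$$

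$$M:=N^2,\quad R:=N^5,\quad\ell:=R/\beta=N^{11},\quad L:=N^{31},\quad A:=N^{88}.$$

The first two moves are defined for normalized functions. Given $0\le\varepsilon\le1/2$, let

$$\mathcal N_\varepsilon:=\{\psi\in\mathcal C\mid\psi(0)=0,\ r_\varepsilon(\psi,0)\le1\},\qquad\|\psi\|_\ell:=\max_{|x|\le\ell}|\psi(x)|.$$

For $\psi\in\mathcal N_\varepsilon$ define

$$K=K(\psi):=\{p\in\mathbb R^n\mid\langle p,x\rangle\le\psi(x)+R\text{ for all }|x|\le\ell\}.$$

This is the sublevel set, at height $R$, of $p\mapsto\max_{|x|\le\ell}\{\langle p,x\rangle-\psi(x)\}$, whose minimum is $0$. Clearly

$$\partial\psi(0)+\beta B\subset K\subset2B. \tag{7}$$

By (5), $K$ contains $\partial\psi(x)$ whenever $|x|\le R/2$. Convexity of $\psi$ along rays from the origin gives

$$\langle p,x\rangle\le\psi(x)+R+\beta|x|\quad\text{for all }p\in K,\ x\in\mathbb R^n. \tag{8}$$

Let $q$ and $\Sigma$ be the centroid and covariance matrix of $K$. Put $S:=\Sigma/20$ and introduce the *test points*

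$$p_i^\pm:=q\pm Se_i,\qquad i=1,\dots,n,$$

where $e_1,\dots,e_n$ is the canonical basis. Since $\|\Sigma\|\le4$, we have $|\Sigma^{-1/2}(p_i^\pm-q)|\le1/10$. By separation and Lemma 3, every closed convex set $C$ which omits a test point satisfies

$$\operatorname{vol}(K\cap C)\le\tfrac34\operatorname{vol}K. \tag{9}$$

Let $H$ be obtained from $S$ by raising every eigenvalue smaller than $\alpha$ to $\alpha$. Define

$$G(x,p):=\max_{|\xi|\le\ell}\{\langle p,\xi\rangle-\psi(\xi)-\beta|\xi-x|\},\qquad J_i(x):=\tfrac12\big(G(x,p_i^+)-G(x,p_i^-)\big).$$

The mapping $J=(J_1,\dots,J_n)$ is $\sqrt n\beta$-Lipschitz. Thus $H^{-1}J$ is a contraction with constant $\gamma:=\sqrt n\beta/\alpha\le1/4$. Let $w$ be its fixed point, and let $h=h(\psi)$ be the projection of $w$ onto $MB$. This is the first move.

**Lemma 4** *Let $\psi,\psi'\in\mathcal N_\varepsilon$.*

(i) $|h(\psi)-h(\psi')|\le8\sqrt nN^{19}\|\psi-\psi'\|_\ell$.

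(ii) *Let $|v|\le R/2$ and $\eta\ge0$. Suppose that every test point $p$ of $\psi$ satisfies*

$$\langle p,\xi-v\rangle\le\psi(\xi)-\psi(v)+\eta+\beta|\xi-v|\quad\text{for all }\xi\in\mathbb R^n. \tag{10}$$

*Then*

$$\psi(h)-\psi(v)\le(\varepsilon+\kappa)|h-v|+8\sqrt n\,\eta/\alpha .$$

*Proof* (i) Put $\delta:=\|\psi-\psi'\|_\ell$, and use primes for the objects associated with $\psi'$. By Lemma 1 and (4), the uniform densities of $K$ and $K'$ are at $L^1$ distance at most $2n\delta/R$. Using (7) and the Frobenius norm, we get

$$|q-q'|\le4n\delta/R\le\delta,\qquad\|\Sigma-\Sigma'\|_F\le24n\delta/R\le\delta .$$

The matrix $H-\alpha I$ is the projection of $S-\alpha I$ onto the positive semidefinite cone. Hence $\|H-H'\|_F\le\delta$ and $\|H^{-1}-H'^{-1}\|\le\delta/\alpha^2$.

The function $G$ is $\ell$-Lipschitz in $p$, and corresponding test points differ by at most $2\delta$. Therefore $|J'|\le\sqrt n\ell$ and $|J-J'|\le3\sqrt n\ell\delta$ everywhere. Subtracting the two fixed point equations gives

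$$|w-w'|\le\gamma|w-w'|+3\sqrt n\ell\delta/\alpha+\sqrt n\ell\delta/\alpha^2 .$$

This proves (i), since projection onto $MB$ is nonexpansive.

(ii) By (10), every test point satisfies $0\le G(v,p)-\langle p,v\rangle+\psi(v)\le\eta$. Hence $|J(v)-Sv|\le\sqrt n\eta$. Write $h=\mu w$, where $\mu=1$ if $|w|\le M$ and $\mu=M/|w|$ otherwise. Put

$$\bar w:=H^{-1}Sv,\qquad u:=v-\mu\bar w,\qquad\bar\eta:=\sqrt n\eta/\alpha .$$

The matrix $H^{-1}S$ is symmetric with eigenvalues in $[0,1]$. Consequently

$$|\bar w|\le|v|,\qquad|v-\bar w|\le|u|,\qquad(1-\mu)|v|\le|u|. \tag{11}$$

From $w-\bar w=H^{-1}(J(w)-Sv)$ we obtain $|w-\bar w|\le\gamma|w-v|+\bar\eta$, and then

$$|w-\bar w|\le2\gamma|u|+2\bar\eta. \tag{12}$$

Since $|u|\le|h-v|+|w-\bar w|$, it follows that

$$|u|\le2|h-v|+4\bar\eta. \tag{13}$$

If $\mu<1$, then $M<|w|\le|v|+|w-\bar w|$. So, in all cases,

$$(1-\mu)M\le|u|+|w-\bar w|. \tag{14}$$

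As $r_\varepsilon(\psi,0)\le1$, there is $p_0\in\varepsilon B$ such that $\chi:=\psi-\langle p_0,\cdot\rangle\ge-1$. In particular $p_0\in K$. Choose $p_1\in\partial\psi(\bar w)$, which also lies in $K$ because $|\bar w|\le R/2$.

The vector $v-\bar w$ belongs to the span of the eigenvectors of $S$ with eigenvalues smaller than $\alpha$. Lemma 2(ii), with $V=0$ on $K$, therefore yields

$$\chi(\bar w)-\chi(v)\le\langle p_1-p_0,\bar w-v\rangle\le4(n+1)\sqrt{20\alpha}\,|\bar w-v|\le36nN^{-2}|u|.$$

The function $\chi$ is convex and $2$-Lipschitz, and $\chi(0)-\chi(v)\le1$. Using (14) and (12), we find

$$\begin{aligned}\chi(h)-\chi(v)&\le(1-\mu)+36nN^{-2}|u|+2|w-\bar w|\\&\le(M^{-1}+36nN^{-2}+6\gamma)|u|+6\bar\eta\le\tfrac\kappa2|u|+6\bar\eta .\end{aligned}$$

By (13), this is at most $\kappa|h-v|+8\bar\eta$. Adding $\langle p_0,h-v\rangle\le\varepsilon|h-v|$ finishes the proof. □

For the second move, put

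$$\sigma=\sigma(\psi):=r_{\varepsilon+2\kappa}(\psi,h).$$

If $\sigma=0$, let $\zeta(\psi):=h$. Otherwise, let $\zeta=\zeta(\psi)$ be the centroid of $Q:=\{F\le\min F+\theta\sigma\}$, where

$$F(x):=\psi(x)+(\varepsilon+\kappa)|x-h|+2\kappa\max\{|x-h|-\sigma,0\}.$$

**Lemma 5** *For $\psi\in\mathcal N_\varepsilon$ we have $\sigma\le3M$, $|\zeta|\le N^4$, and*

$$r_{\varepsilon+3\kappa}(\psi,\zeta)\le\theta\sigma,\qquad\psi(\zeta)+(\varepsilon+\kappa)|\zeta-h|\le\psi(h)-\kappa\sigma/2. \tag{15}$$

*Moreover, $\sigma$ and $\zeta$ are $L$-Lipschitz on $\mathcal N_\varepsilon$ with respect to $\|\cdot\|_\ell$.*

*Proof* We have $\sigma\le r_\varepsilon(\psi,h)\le1+2M\le3M$. Let $x^*$ attain the maximum defining $\sigma$. Then

$$\sigma\le|x^*-h|\le\frac{r_\varepsilon(\psi,h)}{2\kappa}\le12N^3. \tag{16}$$

The bound on $\zeta$ and (15) are immediate if $\sigma=0$, so suppose $\sigma>0$. At the point of $[h,x^*]$ at distance $\sigma$ from $h$, convexity gives $F\le\psi(h)-\kappa\sigma$. Hence $F\le\psi(h)-\kappa\sigma/2$ on $Q$, which proves the second inequality in (15). The first holds because $F-\psi$ is $(\varepsilon+3\kappa)$-Lipschitz.

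The definition of $\sigma$ also gives $F(x)\ge\psi(h)+\kappa|x-h|-(1+2\kappa)\sigma$. Therefore

$$Q\subset h+(2\sigma/\kappa)B\subset N^4B. \tag{17}$$

Now take $\psi,\psi'\in\mathcal N_\varepsilon$ with $\sigma\ge\sigma'$, and put

$$\Delta:=\|\psi-\psi'\|_\ell+|h-h'|\le N^{20}\|\psi-\psi'\|_\ell .$$

By (16), the maxima defining $\sigma$ and $\sigma'$ are attained in $\ell B$. Thus $\sigma-\sigma'\le2\Delta$. If $\sigma'=0$, then (17) gives $|\zeta-\zeta'|\le5\Delta/\kappa$.

If $\sigma'>0$, we have $|F-F'|\le2\Delta$ on $\ell B$, a ball which contains $Q$ and $Q'$. Consequently $Q\cap Q'$ contains both

$$\{F\le\min F+\theta\sigma-6\Delta\}\quad\text{and}\quad\{F'\le\min F'+\theta\sigma'-6\Delta\}.$$

By Lemma 1 and (4), the uniform densities of $Q$ and $Q'$ are at $L^1$ distance at most $\min\{2,12n\Delta/(\theta\sigma')\}$. Both bodies lie within distance $(2\sigma'+5\Delta)/\kappa$ of $h'$. Hence

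$$|\zeta-\zeta'|\le\frac{24n\Delta}{\theta\kappa}+\frac{10\Delta}\kappa\le N^{11}\Delta\le L\|\psi-\psi'\|_\ell.\qquad\square$$

We can now define the scheme. Given $\varphi\in\mathcal C$, set

$$y_0:=0,\qquad\rho_0:=\varphi(0)-\min\varphi,\qquad\varepsilon_k:=4k\kappa .$$

Let $0\le k<N$, write $(y,\rho,\varepsilon)$ for $(y_k,\rho_k,\varepsilon_k)$, and suppose that $r_\varepsilon(\varphi,y)\le\rho$. If $\rho=0$, put $z:=y$ and $\tau:=0$. Otherwise put

$$\psi(x):=\frac{\varphi(y+\rho x)-\varphi(y)}\rho,\qquad z:=y+\rho\,\zeta(\psi),\qquad\tau:=\frac{2\theta}{\kappa^2}\,\rho\,\sigma(\psi), \tag{18}$$

noting that $\psi\in\mathcal N_\varepsilon$. If $\tau=0$, let $(y_{k+1},\rho_{k+1}):=(z,0)$. Otherwise the third move is given by

$$s:=\tau/A,\qquad y_{k+1}+\tau m_s(y_{k+1})=z,\qquad\rho_{k+1}:=ns. \tag{19}$$

**Proposition 1** *The scheme is well defined, and $r_{\varepsilon_k}(\varphi,y_k)\le\rho_k$ for $0\le k\le N$. Moreover $\rho_N=0$, so that $\partial\varphi(y_N)$ meets $\frac12B$.*

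*Proof* *Step 1: the gap.* The bound is clear for $k=0$. Assume it for $k$. By (15), we have $r_{\varepsilon+3\kappa}(\varphi,z)\le\kappa^2\tau/2$, which settles the case $\tau=0$.

If $\tau>0$, choose $p$ with $|p|\le\varepsilon+3\kappa$ and $\Gamma_z(p)\le\kappa^2\tau/2$, and put $m:=m_s(y_{k+1})$. By (6), $\Gamma_{y_{k+1}}(m)\le\rho_{k+1}\le\kappa^2\tau/2$. Adding the two approximate subgradient inequalities gives

$$\tau\langle m-p,m\rangle=\langle m-p,z-y_{k+1}\rangle\le\kappa^2\tau .$$

Thus $|m|(|m|-\varepsilon-3\kappa)\le\kappa^2$, and so $|m|\le\varepsilon+4\kappa$. This proves the bound for $k+1$.

*Step 2: the volume.* Suppose $\rho_{k+1}>0$, so that $\rho,\sigma,\tau>0$. Let $K_k$ and $K_{k+1}$ be the bodies associated with the normalizations of $\varphi$ at $(y_k,\rho_k)$ and $(y_{k+1},\rho_{k+1})$. By (8), every $p\in K_{k+1}$ satisfies

$$\langle p,x-y_{k+1}\rangle\le\varphi(x)-\varphi(y_{k+1})+R\rho_{k+1}+\beta|x-y_{k+1}|\quad\text{for all }x .$$

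Here $R\rho_{k+1}\le\tau$ and $|y_{k+1}-z|\le\tau$. Replacing $y_{k+1}$ by $z$ and rescaling shows that $p$ satisfies (10) with

$$v=\zeta,\qquad\eta=5\tau/\rho=640N^{-7}\sigma\le1 .$$

If $K_{k+1}$ contained all the test points of $\psi$, then Lemma 4(ii) and (15) would give

$$\frac\sigma{16N}=\frac{\kappa\sigma}2\le\frac{8\sqrt n\,\eta}\alpha=5120\sqrt n\,N^{-3}\sigma,$$

which is false. So (9) yields $\operatorname{vol}(K_k\cap K_{k+1})\le\frac34\operatorname{vol}K_k$.

For $p\in K_{k+1}$ and $|\xi|\le\ell$, inequality (10) also gives

$$\langle p,\xi\rangle\le\psi(\xi)+R+\eta+4|\zeta|\le\psi(\xi)+R+5N^4 .$$

Since $5nN^4/R\le1/10$, Lemma 1 implies $\operatorname{vol}(K_{k+1}\setminus K_k)\le(\mathrm e^{1/10}-1)\operatorname{vol}K_k$. Altogether,

$$\operatorname{vol}K_{k+1}\le\big(\tfrac34+\mathrm e^{1/10}-1\big)\operatorname{vol}K_k\le\mathrm e^{-1/7}\operatorname{vol}K_k .$$

*Step 3: termination.* If $\rho_N>0$, then all the $\rho_k$ are positive, and (7) gives $\beta^n\le\mathrm e^{-N/7}2^n$. This leads to the contradiction

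$$N\le7n\log(2N^6)\le49n\log N\le49n\sqrt N<N .$$

Hence $\rho_N=0$. Finally, $\varepsilon_N=1/2$. □

## 4 Stability of the scheme and the variational principle

Multiplying the Lipschitz constants of $N$ rounds would give a bound exponential in $n$. Two facts allow us to avoid this. The increment produced by the first two moves is sensitive to a displacement of $y$ only in directions along which the nearby subgradients vary. The preceding proximal step damps displacements in precisely those directions.

**Proposition 2** *The mapping $X:\mathcal C\to\mathbb R^n$ given by $X(\varphi):=y_N$ is $N^{46}$-Lipschitz with respect to the uniform distance.*

*Proof* Take two distinct members of $\mathcal C$. Parametrize the segment between their conjugates by arc length, as $u_\lambda=u_0+\lambda\dot u$, where $|\dot u|\le1$ on $B$ and $\lambda$ ranges over a compact interval $\mathcal I$. Let $\varphi_\lambda\in\mathcal C$ have conjugate $u_\lambda$. Then $\|\varphi_\lambda-\varphi_{\lambda'}\|_\infty=|\lambda-\lambda'|$. We run the scheme on $\varphi_\lambda$ and denote derivatives in $\lambda$ by dots.

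Where $\rho_k>0$ and the derivatives exist, put

$$\omega_k:=\sup\{\langle p-p',\dot y_k\rangle\mid\Gamma_{y_k}(p),\,\Gamma_{y_k}(p')\le4\ell\rho_k\},\qquad\nu_k:=2+2\ell|\dot\rho_k|+\omega_k .$$

Define $D_0:=\sqrt A$ and $D_{k+1}:=(1+1/N)D_k+\sqrt A$. We prove by induction that $y_k$ and $\rho_k$ are Lipschitz on $\mathcal I$, and that

$$|\dot y_k|\le D_k\ \text{ a.e. on }\mathcal I,\qquad\nu_k\le\frac{23n\ell}{\sqrt A}D_k\ \text{ a.e. on }\{\rho_k>0\}. \tag{20}$$

This suffices, because $D_N\le\mathrm e(N+1)\sqrt A\le N^{46}$. For $k=0$ the claim follows from $y_0=0$ and the fact that $\rho_0$ is $2$-Lipschitz. Assume it for $k$, and omit the subscript $k$ from $y,\rho,\omega,\nu$.

We shall twice use an elementary fact. Suppose a continuous function on $\mathcal I$ vanishes outside a relatively open set, and on that set is locally Lipschitz with essentially bounded derivative. Then it is Lipschitz on $\mathcal I$, and its derivative vanishes a.e. outside that set.

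*Step 1: the first two moves.* On $\{\rho>0\}$, the normalized function $\psi_\lambda$ in (18) is locally Lipschitz in $\lambda$ for $\|\cdot\|_\ell$. By Lemma 5, $z$ and $\tau$ are locally Lipschitz there.

Fix a point $\lambda$ of this set at which $y$ and $\rho$ are differentiable, and put $d:=y(\lambda')-y(\lambda)$. For $|x|\le\ell$ and $\lambda'$ close to $\lambda$, the mean value theorem gives

$$[\varphi_\lambda(y+\rho x+d)-\varphi_\lambda(y+\rho x)]-[\varphi_\lambda(y+d)-\varphi_\lambda(y)]=\langle p-p',d\rangle,$$

where $p,p'$ are subgradients of $\varphi_\lambda$ at points within $2\ell\rho$ of $y$. By (5), the absolute value of this expression is at most $(\omega+o(1))|\lambda'-\lambda|$, uniformly in $x$.

The change of $\varphi$ alters the numerator in (18) by at most $2|\lambda'-\lambda|$. The changes of $\rho$ in the numerator and in the denominator each alter $\psi$ by at most $(\ell|\dot\rho|+o(1))|\lambda'-\lambda|/\rho$. Therefore

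$$\limsup_{\lambda'\to\lambda}\frac{\|\psi_{\lambda'}-\psi_\lambda\|_\ell}{|\lambda'-\lambda|}\le\frac\nu\rho .$$

Lemma 5 and $2\theta/\kappa^2\le1$ now give, a.e. on $\{\rho>0\}$,

$$|\dot z-\dot y|\le N^4|\dot\rho|+L\nu\le2L\nu,\qquad|\dot\tau|\le3M|\dot\rho|+L\nu\le2L\nu .$$

Since $|z-y|\le N^4\rho$ and $0\le\tau\le\rho$, the elementary fact applies to $z-y$ and to $\tau$. Thus $z$ and $\tau$ are Lipschitz on $\mathcal I$. From (20) and $138n\ell L/\sqrt A\le1/N$ we obtain

$$|\dot z|+2|\dot\tau|\le(1+1/N)D_k\quad\text{a.e. on }\mathcal I. \tag{21}$$

*Step 2: the proximal move.* Write $y^+:=y_{k+1}$. The mean $m_s(x)$ associated with $\varphi_\lambda$ is smooth in $(\lambda,x,s)$, and its Jacobian in $x$ is positive semidefinite. By the implicit function theorem, $y^+$ is locally Lipschitz on $\{\tau>0\}$.

Let $V:=\Gamma_{y^+}/s$, and let $P$ have density proportional to $\mathrm e^{-V}$ on $B$. Differentiating (19) and using $\tau/s=A$ gives, a.e. on $\{\tau>0\}$,

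$$\dot y^++A\operatorname{Cov}\big(P,\langle P,\dot y^+\rangle\big)=\dot z-\dot\tau\,\mathbb EP+A\operatorname{Cov}\big(P,\dot u(P)-\dot sV(P)\big).$$

Put $a:=\operatorname{sd}\langle P,\dot y^+\rangle$ and $W:=(|\dot y^+|^2+Aa^2)^{1/2}$. Take the inner product with $\dot y^+$. The Cauchy–Schwarz inequality and Lemma 2(i) yield

$$W^2\le|\dot y^+|\,(|\dot z|+|\dot\tau|)+Aa\,(1+4n|\dot\tau|/A).$$

Since $4n\le\sqrt A$, it follows from (21) that

$$W\le|\dot z|+2|\dot\tau|+\sqrt A\le D_{k+1}. \tag{22}$$

As $|y^+-z|\le\tau$, the elementary fact applies to $y^+-z$. Hence $y^+$ is Lipschitz on $\mathcal I$, and (21) and (22) give $|\dot y^+|\le D_{k+1}$ a.e. The function $\rho_{k+1}=n\tau/A$ is Lipschitz too.

*Step 3: damping.* On $\{\tau>0\}$, the inequality $\Gamma_{y^+}(p)\le4\ell\rho_{k+1}$ means $V(p)\le4n\ell$. By Lemma 2(ii) and (22),

$$\omega_{k+1}\le4(n+1+4n\ell)\,a\le\frac{20n\ell}{\sqrt A}D_{k+1}.$$

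Furthermore, (21) and $D_{k+1}\ge\sqrt A$ give

$$2\ell|\dot\rho_{k+1}|=\frac{2n\ell|\dot\tau|}A\le\frac{n\ell}{\sqrt A}D_{k+1},\qquad2\le\frac{2n\ell}{\sqrt A}D_{k+1}.$$

Adding these three bounds completes the induction. □

For proper lower semicontinuous convex functions $\Phi,\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, define

$$d_\varepsilon(\Phi,\Psi):=\inf\{\delta\ge0\mid\Phi^*-\delta\le\Psi^*\le\Phi^*+\delta\text{ on }\varepsilon B\}.$$

This quantity compares only the infima of the two functions under tilts of size at most $\varepsilon$. In particular, it does not exceed their uniform distance. Recall $C_n$ from (3).

**Theorem 1** (Lipschitz variational principle) *Let $\varepsilon>0$. To every proper lower semicontinuous convex function $\Phi$ on $\mathbb R^n$ which is bounded below, and every $y\in\mathbb R^n$, one can assign a point $z=E_\varepsilon(\Phi,y)$ in such a way that:*

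(i) *$z$ minimizes $\Phi-\langle p,\cdot\rangle$ for some $p\in\varepsilon B$, and hence minimizes $\Phi+\varepsilon|\cdot-z|$;*

(ii) $\Phi(z)+\frac\varepsilon2|z-y|\le\Phi(y)$;

(iii) *for any two such pairs,*

$$|E_\varepsilon(\Phi,y)-E_\varepsilon(\Psi,y')|\le C_n\left(\frac{d_\varepsilon(\Phi,\Psi)}\varepsilon+|y-y'|\right).$$

*Proof* Put $\widetilde\Phi:=\Phi+\frac{3\varepsilon}4|\cdot-y|$. Then

$$\widetilde\Phi^*(p)=\min_{|p'|\le3\varepsilon/4}\{\Phi^*(p-p')+\langle p',y\rangle\}. \tag{23}$$

On $\frac\varepsilon4B$ this function is bounded above, as the choice $p'=p$ shows. It is also bounded below there, because it has an affine minorant. Hence there is $\varphi\in\mathcal C$ with

$$\varphi^*(p)=\tfrac4\varepsilon\,\widetilde\Phi^*\big(\tfrac\varepsilon4p\big)\quad\text{for }p\in B.$$

Define $z:=X(\varphi)$.

By Proposition 1, some $p\in\frac12B$ maximizes $\langle\cdot,z\rangle-\varphi^*$ on $B$. Thus $\varepsilon p/4$ is a local, and therefore global, maximizer of the concave function $\langle\cdot,z\rangle-\widetilde\Phi^*$. It follows that $\varepsilon p/4\in\partial\widetilde\Phi(z)$. The sum rule gives an element of $\partial\Phi(z)$ of norm at most $7\varepsilon/8$, proving (i). Also,

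$$\Phi(y)=\widetilde\Phi(y)\ge\widetilde\Phi(z)-\tfrac\varepsilon8|z-y|=\Phi(z)+\tfrac{5\varepsilon}8|z-y|,$$

which proves (ii).

For $|p|\le\varepsilon/4$, formula (23) involves $\Phi^*$ only on $\varepsilon B$. So the members of $\mathcal C$ associated with $(\Phi,y)$ and $(\Psi,y')$ are at distance at most $4d_\varepsilon(\Phi,\Psi)/\varepsilon+3|y-y'|$. Proposition 2 and $4N^{46}\le C_n$ give (iii). □

## 5 Regularity modulus of an enlargement of $\mathcal G^*$

We return to problem (1).

**Theorem 2** *Let $U$ be a set of parameters and let $\varepsilon,\Lambda>0$. Assume that, for each $p\in\varepsilon B$, the function $(c,b)\mapsto\vartheta(c+p,b)$ is finite and $\Lambda$-Lipschitz on $U$. Then there is a mapping $\mathcal F^*_\varepsilon:U\rightrightarrows\mathbb R^n$ with nonempty values such that:*

(i) $\mathcal F^*(c,b)\subset\mathcal F_\varepsilon^*(c,b)\subset\mathcal F^*(c+\varepsilon B,b)$ *for all $(c,b)\in U$;*

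(ii) *through every point of its graph passes a selection, defined on all of $U$, with Lipschitz constant at most $C_n\Lambda/\varepsilon$;*

(iii) *its inverse $\mathcal G_\varepsilon^*$ satisfies*

$$d(x,\mathcal F_\varepsilon^*(c,b))\le\frac{C_n\Lambda}\varepsilon\,d((c,b),\mathcal G_\varepsilon^*(x))\quad\text{for all }x\in\mathbb R^n,\ (c,b)\in U.$$

*Proof* Let $\Phi_{c,b}$ equal $f+\langle c,\cdot\rangle$ on the feasible set of $P(c,b)$, and $+\infty$ elsewhere. Then $\Phi_{c,b}^*(p)=-\vartheta(c-p,b)$. Thus Theorem 1 applies for $(c,b)\in U$, and

$$d_\varepsilon(\Phi_{c,b},\Phi_{c',b'})\le\Lambda\|(c,b)-(c',b')\| .$$

Define $\mathcal F_\varepsilon^*(c,b):=\{E_\varepsilon(\Phi_{c,b},y)\mid y\in\mathbb R^n\}$.

If $y\in\mathcal F^*(c,b)$, then Theorem 1(ii) forces $E_\varepsilon(\Phi_{c,b},y)=y$. Together with Theorem 1(i), this proves (i). Keeping $y$ fixed gives the selections in (ii). For (iii), take any $(c',b')\in\mathcal G_\varepsilon^*(x)$ and evaluate at $(c,b)$ a selection through $((c',b'),x)$. □

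The proof uses only the optimal values. It therefore applies equally to other perturbations of a convex program, including perturbations of $f$ and the $g_t$, provided that the tilted optimal values are finite and uniformly Lipschitz.

Let $L_\varepsilon(U)$ be the infimum of the Lipschitz constants of all $\varepsilon$-solution mappings on $U$, with $\inf\emptyset=+\infty$. The next theorem identifies when the above conclusion holds locally, and relates it to the modulus studied in [6].

**Theorem 3** *For a parameter $(\bar c,\bar b)$, the following are equivalent:*

(a) *the Slater condition holds at $\bar b$, and $\mathcal F^*(\bar c,\bar b)$ is nonempty and bounded;*

(b) *there are a neighborhood $U$ of $(\bar c,\bar b)$ and constants $\Lambda,\varepsilon_0>0$ such that the conclusions of Theorem 2 hold for all $0<\varepsilon\le\varepsilon_0$.*

*In this case, for every $\bar x\in\mathcal F^*(\bar c,\bar b)$, the possibly infinite regularity modulus of $\mathcal G^*$ is*

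$$\operatorname{reg}\mathcal G^*(\bar x\mid(\bar c,\bar b))=\inf_U\ \sup_{\varepsilon>0}L_\varepsilon(U), \tag{24}$$

*where $U$ runs over the neighborhoods of $(\bar c,\bar b)$.*

*Proof* Assume (a). Choose $x^0$ and $\varrho>0$ with $g_t(x^0)\le\bar b_t-2\varrho$ for all $t$. Choose $r$ such that the interior of $rB$ contains $x^0$ and $\mathcal F^*(\bar c,\bar b)$. Consider parameters within distance $\varrho$ of $(\bar c,\bar b)$, and let $\Omega$ bound the oscillation of their objectives on $rB$. Let $\vartheta_r$ be the optimal value under the additional constraint $|x|\le r$.

If $x\in rB$ is feasible for $b$ and $\delta:=\|b-b'\|_\infty$, then $(\varrho x+\delta x^0)/(\varrho+\delta)$ is feasible for $b'$. Hence $\vartheta_r$ is Lipschitz with constant

$$\Lambda:=r+\Omega/\varrho .$$

As $(c,b)\to(\bar c,\bar b)$, every cluster point of solutions of the restricted problems therefore belongs to $\mathcal F^*(\bar c,\bar b)$. So, for parameters within some distance $2\varepsilon_0\le\varrho$ of $(\bar c,\bar b)$, all these solutions are interior to $rB$. By convexity they are exactly the solutions of $P(c,b)$, and $\vartheta=\vartheta_r$. Theorem 2, applied on the ball of radius $\varepsilon_0$, gives (b).

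Assume (b). The constraints remain consistent when a small positive constant is subtracted from $\bar b$, so the Slater condition holds. Letting $\varepsilon\to0$ shows that the convex set $\operatorname{dom}\Phi_{\bar c,\bar b}^*$ is dense in a neighborhood of $0$. It thus contains $0$ in its interior. Hence $\mathcal F^*(\bar c,\bar b)=\partial\Phi_{\bar c,\bar b}^*(0)$ is nonempty and bounded.

For (24), recall from [6, Prop. 1 and (4)] that the left side is finite exactly when $\mathcal F^*$ is single-valued and Lipschitz near $(\bar c,\bar b)$, and that it then equals the Lipschitz modulus of $\mathcal F^*$. In that case $\mathcal F^*$ is itself an $\varepsilon$-solution mapping near $(\bar c,\bar b)$ for every $\varepsilon$. This proves "$\ge$".

Conversely, suppose $\sup_\varepsilon L_\varepsilon(U)<k$. We may assume that $U$ is open and contained in the ball of radius $\varepsilon_0$ found above. For small $\varepsilon$ there are $k$-Lipschitz $\varepsilon$-solution mappings from $U$ into $rB$. By Tychonoff's theorem they have a pointwise cluster point $x(\cdot)$ as $\varepsilon\to0$, and this is a $k$-Lipschitz selection of $\mathcal F^*$.

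If $x'\in\mathcal F^*(c,b)$, optimality gives $\langle x(c+\lambda d,b)-x',d\rangle\le0$ for every $d$ and all small $\lambda>0$. Letting $\lambda\to0$ shows that $x'=x(c,b)$. Thus $\mathcal F^*$ is single-valued and $k$-Lipschitz on $U$, which proves "$\le$". □

The following example shows that the order $1/\varepsilon$ is attained by a fixed smooth program, and that the constant must grow with the dimension. The idea of bounding a nonlinear Lipschitz mapping from below by passing to linear ones is classical; see [15,16].

**Example 1** In the variables $(x,s)\in\mathbb R^n\times\mathbb R$, consider (1) with

$$f(x,s)=\tfrac12|x|^2+s,\qquad g_t(x,s)=\langle t,x\rangle-s,\qquad T=B,\qquad\bar c=0,\qquad\bar b_t=|t|^2 .$$

The Slater condition holds, and the origin is the unique nominal solution. We claim that, for every neighborhood $U$ of $(0,\bar b)$,

$$L_\varepsilon(U)\ge\frac{\sqrt n}{32\,\varepsilon}\quad\text{for all sufficiently small }\varepsilon>0. \tag{25}$$

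Put $r:=4\varepsilon$. We may assume that $r\le1$ and that $U$ contains every $(0,b)$ with $\|b-\bar b\|_\infty\le4r^2$. Let $\Pi$ be the projection onto $rB$. For $a\in rB$ define

$$b_t^a:=|t|^2-3\langle a,\Pi(t)\rangle,\qquad H_a(x):=\max_{t\in B}\{\langle t,x\rangle-b_t^a\}.$$

The function $t\mapsto b^a_t+\langle t,a\rangle$ equals $|t|^2-2\langle a,t\rangle$ on $rB$, and increases along rays outside $rB$. It is therefore minimized at $t=a$, so $a\in\partial H_a(-a)$.

If $(x,s)$ solves $P((p,p_0),b^a)$ with $|(p,p_0)|\le\varepsilon$, then $x+p+(1+p_0)t^*=0$ for some $t^*\in\partial H_a(x)$. Since $\langle t^*-a,x+a\rangle\ge0$, we obtain

$$|x+a|\le|p+p_0a|\le r/2. \tag{26}$$

Let $Z(b)$ be the $x$-component, at $(0,b)$, of a $k$-Lipschitz $\varepsilon$-solution mapping. Given $0<\delta<r^2$, take a continuous partition of unity $\chi_1,\dots,\chi_m$ on $T$, with $\chi_j$ supported within distance $\delta$ of a point $t_j\in T$. The mapping

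$$\xi\in\mathbb R^m\mapsto Z\Big(\bar b+\sum_j\xi_j\chi_j\Big)$$

is $k$-Lipschitz for the maximum norm on $\{\|\xi\|_\infty\le4r^2\}$. Mollifying at radius $\delta$ gives a smooth $k$-Lipschitz mapping $Y$ near $\{\|\xi\|_\infty\le3r^2\}$, with uniform error at most $k\delta$. Put

$$W(a):=-Y\big((-3\langle a,\Pi(t_j)\rangle)_{j=1}^m\big).$$

By (26), $|W(a)-a|\le r/2+4k\delta$ on $rB$. The divergence theorem shows that the mean of $\operatorname{div}W$ on $rB$ is at least $n/2-4nk\delta/r$.

On the other hand, the Lipschitz property gives $\sum_j|\langle\partial_jY,d\rangle|\le k|d|$ for every $d\in\mathbb R^n$. Averaging over a standard Gaussian vector $d$ yields $\sum_j|\partial_jY|\le k\sqrt{\pi n/2}$. Therefore

$$\operatorname{div}W=3\sum_j\langle\partial_jY,\Pi(t_j)\rangle\le4rk\sqrt n .$$

Letting $\delta\to0$ gives $k\ge\sqrt n/(8r)$, which is (25).

**Remark 1** In Example 1 the optimal value is $2$-Lipschitz near $(0,\bar b)$, because a change of $b$ can be absorbed by $s$ and the optimal solutions stay close to the origin. Hence any constant that can replace $C_{n+1}$ in Theorem 1 or Theorem 2 is at least $\sqrt n/64$. Multiplying both sides of the constraints by a small positive number shows that the linear dependence on $\Lambda$ in (3) is necessary as well. The best dimensional constant thus grows polynomially, and its exact order remains open.
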